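\documentclass[a4paper,reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools,stmaryrd}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=red]{hyperref}

\newcommand{\R}{\mathbb R}
\newcommand{\Sph}{\mathbb S^2}
\newcommand{\M}{\mathbb M}
\newcommand{\cA}{\mathcal A}
\newcommand{\cE}{\mathcal E}
\newcommand{\cH}{\mathcal H}
\newcommand{\cV}{\mathcal V}
\newcommand{\cX}{\mathcal X}
\newcommand{\de}{\mathrm d}
\newcommand{\eps}{\varepsilon}
\newcommand{\wto}{\rightharpoonup}
\newcommand{\bigw}{{\textstyle\bigwedge}}
\DeclareMathOperator{\cof}{cof}
\DeclareMathOperator{\curv}{curv}
\DeclareMathOperator{\spt}{spt}
\renewcommand{\geq}{\geqslant}
\renewcommand{\leq}{\leqslant}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{defin}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

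\title[Canham--Helfrich minimizers on generalized Gauss graphs]{A short proof of the existence of Canham--Helfrich minimizers on generalized Gauss graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
A short proof is given of the existence theorems of Kubin, Lussardi, and Morandotti for the Canham--Helfrich functional on generalized Gauss graphs. The energy is written as a supremum of linear functionals of the current, by diagonalizing a symmetric $2\times2$ matrix and completing a square. Beyond basic facts on measures and currents, only the Federer--Fleming compactness theorem is used. The argument also covers both endpoints of the range of the bending constants.
\end{abstract}

\maketitle

\tableofcontents

\section{Introduction}\label{sec:intro}

In the model of Canham \cite{Can} and Helfrich \cite{Hel}, a lipid membrane at rest is a compact oriented surface $M\subset\R^3$ which minimizes the bending energy
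\begin{equation}\label{CH}
\cE(M)\coloneqq\int_M\big(\alpha_H(H-H_0)^2-\alpha_KK\big)\,\de\cH^2,
\end{equation}
typically for given area and enclosed volume. Here $H=\kappa_1+\kappa_2$ and $K=\kappa_1\kappa_2$ are the sum and the product of the principal curvatures, $H_0\in\R$ is the spontaneous curvature, and $\alpha_H>0$ and $\alpha_K$ are the bending constants. The choice $H_0=\alpha_K=0$ gives a multiple of the Willmore energy.

To apply the direct method, one needs a weak notion of surface. Minimizers have been found among axisymmetric surfaces \cite{CV}, among branched and bubbled weak immersions of the sphere \cite{MS}, and among oriented varifolds \cite{BLS,Eic}. The \emph{generalized Gauss graphs} of Anzellotti, Serapioni, and Tamanini \cite{AST} offer another setting: they are integral currents in $\R^3\times\Sph$ modeled on the graph of the unit normal. Kubin, Lussardi, and Morandotti extended \eqref{CH} to these currents. Their main results \cite[Theorems~4.5, 4.6, and~4.9]{KLM} state that, if
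\begin{equation}\label{open}
0<\alpha_K<4\alpha_H,
\end{equation}
then $\cE$ has a minimizer in each of four classes, two of which prescribe area and volume.

We prove these results together in Theorem~\ref{main}, for the same functional and the same classes, under the weaker condition
\begin{equation}\label{closed}
0\leq\alpha_K\leq4\alpha_H.
\end{equation}
This includes the case $\alpha_K=4\alpha_H$, $H_0\neq0$, left open in \cite[Remark~4.10]{KLM}, and the case $\alpha_K=0$, to which the argument of \cite{KLM} does not apply (see Remark~4.11 there). In two of the classes, $\alpha_K$ can be any real number. We do not discuss the regularity of minimizers.

Section~\ref{sec:GGG} contains the definitions. In Section~\ref{sec:energy} we compute the energy density in a principal frame. Section~\ref{sec:existence} contains the duality lemma, the existence theorem, and two remarks on its hypotheses.

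\subsection{Earlier proof and origin of the ideas}
The only earlier proof that we know is that of \cite{KLM}, which builds on work of Lussardi and R\"oger \cite{LR}. It represents the quadratic part of the energy by a $9\times9$ matrix depending on the normal, determines its eigenspaces, and modifies the integrand on some of them to make it convex and coercive. The structure theorem of \cite{AST} is used in showing that the modification does not alter the energy. Semicontinuity and compactness are then taken from the Federer--Fleming theorem and from two theorems of Delladio \cite{Del97,Del01}.

Of these ingredients we keep only the Federer--Fleming theorem. The spectral analysis is replaced by the identity \eqref{square}, a sum of two squares with constant coefficients. Both theorems of Delladio are replaced by the formula \eqref{dual}, which is proved in a few lines. It shows at once that the energy is lower semicontinuous and that the absolute continuity conditions in the classes pass to the limit. Strict convexity is never needed, because each class already bounds the integral of $|K|$.

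The tools themselves are not new. Principal curvatures of currents, as in Lemma~\ref{frame}, are familiar from the theory of Legendrian cycles; see \cite{Fu} and \cite[Theorem~2.2]{RZ}. Rewriting the density in \eqref{CH} by means of $\kappa_1^2+\kappa_2^2=H^2-2K$ is standard; see, \emph{e.g.}, \cite{BM,CV}. Formula \eqref{dual} is a case of the duality for convex functionals of measures \cite[Section~2.6]{AFP}, in the form used for the kinetic energy in optimal transport \cite{BB}. The semicontinuity it gives is the quadratic case of Hutchinson's result on measure-function pairs \cite{Hut}; such pairs are applied to Gauss graphs in \cite{LR}. We prove what we need of each of these.

\section{Background on generalized Gauss graphs}\label{sec:GGG}

\subsection{Two-vectors and integral currents}
Points of $\R^6=\R^3\times\R^3$ are written $(x,y)$. A $2$-vector $\lambda\in\bigw_2(\R^6)$ is the orthogonal sum of its \emph{strata} $\lambda_0,\lambda_1,\lambda_2$, where $\lambda_i$ collects the terms with exactly $i$ factors from the second copy of $\R^3$. We identify $\lambda_0$ and $\lambda_2$ with vectors of $\R^3$, and $\lambda_1$ with the matrix of entries $\langle\de x_i\wedge\de y_j,\lambda\rangle$. Thus, for $\lambda=(w,w')\wedge(z,z')$,
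\begin{equation}\label{strata}
\lambda_0=w\times z,\qquad \lambda_1=w\otimes z'-z\otimes w',\qquad \lambda_2=w'\times z'.
\end{equation}
All norms, including those of matrices, are Euclidean.

Let $\Omega\subseteq\R^3$ be open and let $U\coloneqq\Omega\times\R^3$. An integer rectifiable $2$-current $\Sigma=\llbracket G,\eta,\beta\rrbracket$ in $U$ is given by a rectifiable set $G$, a unit simple $2$-vector field $\eta$ spanning its approximate tangent planes, and a locally summable positive integer multiplicity $\beta$. Writing $\|\Sigma\|\coloneqq\beta\,\cH^2\llcorner G$, its action and its mass are
\[
\langle\Sigma,\omega\rangle=\int\langle\omega,\eta\rangle\,\de\|\Sigma\|,\qquad \M(\Sigma)=\|\Sigma\|(U).
\]
We call $\Sigma$ \emph{integral} if its boundary, $\langle\partial\Sigma,\omega\rangle\coloneqq\langle\Sigma,\de\omega\rangle$, is also integer rectifiable. Weak convergence $\Sigma_j\wto\Sigma$ means convergence on all smooth compactly supported forms. Both $\M(\Sigma)$ and $\M(\partial\Sigma)$ are weakly lower semicontinuous. When all the currents are supported in one compact subset of $U$, a cutoff allows us to test with arbitrary smooth forms.

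\begin{theorem}[{Federer--Fleming, \cite[4.2.17]{Fed}}]\label{FF}
Let $\Sigma_j$ be integral $2$-currents supported in a compact set $C\subset U$, with $\sup_j\big(\M(\Sigma_j)+\M(\partial\Sigma_j)\big)<\infty$. Then a subsequence converges weakly to an integral current supported in $C$.
\end{theorem}

\subsection{Generalized Gauss graphs}
With $\eps_{ijk}$ the permutation symbol, consider the forms
\[
\varphi\coloneqq\sum_iy_i\,\de x_i,\quad
\varphi^*\coloneqq\frac12\sum_{i,j,k}\eps_{ijk}\,y_k\,\de x_i\wedge\de x_j,\quad
\Psi\coloneqq\sum_{i,j,k}\eps_{ijk}\,y_k\,\de x_i\wedge\de y_j.
\]
We use the definitions of \cite[Section~2.2]{KLM}.

\begin{defin}
The set $\curv_2(\Omega)$ of \emph{generalized Gauss graphs} consists of the integral currents $\Sigma=\llbracket G,\eta,\beta\rrbracket$ supported in $\Omega\times\Sph$ such that
\begin{equation}\label{curv}
\langle\Sigma,g\varphi^*\rangle=\int g\,|\eta_0|\,\de\|\Sigma\|
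\quad\text{and}\quad
\langle\partial\Sigma,g\varphi\rangle=0
\qquad\text{for all }g\in C_c^\infty(U).
\end{equation}
Let $G^*\coloneqq\{\eta_0\neq0\}\subseteq G$. Such a current belongs to $\curv_2^{(0,1)}(\Omega)$ if $\eta_1=0$ a.e.\ on $G\setminus G^*$, and to $\curv_2^*(\Omega)$ if both $\eta_1$ and $\eta_2$ vanish a.e.\ on $G\setminus G^*$.
\end{defin}

The last conditions say that $|\eta_i|\,\|\Sigma\|\ll|\eta_0|\,\|\Sigma\|$ for $i=1$ and for $i=1,2$, respectively. Since $\langle\varphi^*,\eta\rangle=y\cdot\eta_0$ and $|y|=1$, the first condition in \eqref{curv} means that
\begin{equation}\label{normal}
\eta_0=|\eta_0|\,y\qquad\|\Sigma\|\text{-a.e.}
\end{equation}

\begin{remark}\label{rem:closed}
An integral current which is a weak limit of elements of $\curv_2(\Omega)$ belongs to $\curv_2(\Omega)$. Indeed, the support condition and the second condition in \eqref{curv} pass to the limit. So does \eqref{normal}, because it is equivalent to
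\[
\int g\,(y\times\eta_0)\,\de\|\Sigma\|=0,\qquad \int g\,(y\cdot\eta_0)\,\de\|\Sigma\|\geq0\qquad\text{for all }0\leq g\in C_c^\infty(U),
\]
and the components of these integrals are values of $\Sigma$ on fixed test forms.
\end{remark}

\section{The Canham--Helfrich energy in a principal frame}\label{sec:energy}

From now on $\alpha_H>0$ and $\alpha_K,H_0\in\R$ are fixed. Given $\Sigma\in\curv_2(\Omega)$, we define the \emph{area measure} $\mu\coloneqq|\eta_0|\,\|\Sigma\|$ and, on $G^*$,
\[
\xi\coloneqq\frac{\eta}{|\eta_0|},\qquad H\coloneqq\langle\Psi,\xi_1\rangle,\qquad K\coloneqq y\cdot(\cof\xi_1)\,y.
\]
We also introduce the quadratic form on $\bigw_2(\R^6)$
\[
q(\lambda)\coloneqq\frac{4\alpha_H-\alpha_K}{8}\,\big|\lambda_1-\lambda_1^\top\big|^2+\frac{\alpha_K}{8}\,\big|\lambda_1+\lambda_1^\top\big|^2,
\]
which is nonnegative exactly when \eqref{closed} holds.

\begin{lemma}\label{frame}
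Let $\Sigma\in\curv_2^{(0,1)}(\Omega)$. At $\mu$-a.e.\ $(x,y)$ there are $\kappa_1,\kappa_2\in\R$ and a positive orthonormal basis $(\tau_1,\tau_2,y)$ of $\R^3$ such that
\begin{equation}\label{principal}
\xi=(\tau_1,\kappa_1\tau_1)\wedge(\tau_2,\kappa_2\tau_2),\qquad H=\kappa_1+\kappa_2,\qquad K=\kappa_1\kappa_2.
\end{equation}
Moreover,
\begin{gather}
|\xi_1|^2=H^2-2K,\qquad \xi_2=Ky,\label{norms}\\
\alpha_HH^2-\alpha_KK=q(\xi).\label{square}
\end{gather}
\end{lemma}

\begin{proof}
Let $P$ be the plane spanned by $\eta(x,y)$. Since $\Sigma$ is supported in $\R^3\times\Sph$, we have $P\subset\R^3\times y^\perp$ a.e. On $G^*$, by \eqref{normal}, the first projection maps $P$ onto $y^\perp$, so $P$ is the graph of a linear map $L\colon y^\perp\to y^\perp$. On $G\setminus G^*$ we have $\eta=\eta_2$, so $P\subset\{0\}\times\R^3$. In both cases $\varphi$ vanishes on $P$. Together with \eqref{curv}, this gives
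\[
\langle\Sigma,g\,\de\varphi\rangle=\langle\partial\Sigma,g\varphi\rangle-\langle\Sigma,\de g\wedge\varphi\rangle=0\qquad\text{for all }g\in C_c^\infty(U).
\]
Hence $\de\varphi=\sum_i\de y_i\wedge\de x_i$ vanishes on $P$ a.e. On $G^*$ this says that $Lw\cdot z=Lz\cdot w$ for all $w,z\in y^\perp$, that is, $L$ is symmetric.

Choose orthonormal eigenvectors $\tau_1,\tau_2$ of $L$ with $\tau_1\times\tau_2=y$, and let $\kappa_1,\kappa_2$ be their eigenvalues. The formula for $\xi$ holds because both sides span $P$ and have zeroth stratum $y$. By \eqref{strata}, $\xi_2=\kappa_1\kappa_2\,y$ and $\xi_1=\kappa_2\,\tau_1\otimes\tau_2-\kappa_1\,\tau_2\otimes\tau_1$. Since $\langle\Psi,w\otimes z\rangle=y\cdot(w\times z)$, we get $H=\kappa_1+\kappa_2$. In the basis $(\tau_1,\tau_2,y)$ the matrix of $\xi_1$ is
\[
\begin{pmatrix}0&\kappa_2&0\\-\kappa_1&0&0\\0&0&0\end{pmatrix}.
\]
Its $(3,3)$ cofactor is $K=\kappa_1\kappa_2$, and
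\[
|\xi_1|^2=H^2-2K,\qquad |\xi_1-\xi_1^\top|^2=2H^2,\qquad |\xi_1+\xi_1^\top|^2=2(H^2-4K).
\]
This proves \eqref{norms} and \eqref{square}.
\end{proof}

\begin{defin}[{\cite[Definition~3.6 and Section~4.2]{KLM}}]
The \emph{Canham--Helfrich energy}, the \emph{area}, and the \emph{enclosed volume} of a compactly supported $\Sigma\in\curv_2^{(0,1)}(\Omega)$ are
\begin{gather*}
\cE(\Sigma)\coloneqq\int\big(\alpha_H(H-H_0)^2-\alpha_KK\big)\,\de\mu,\\
\cA(\Sigma)\coloneqq\mu(U)=\langle\Sigma,\varphi^*\rangle,\qquad
\cV(\Sigma)\coloneqq\frac13\int x\cdot y\,\de\mu=\frac13\langle\Sigma,(x\cdot y)\varphi^*\rangle.
\end{gather*}
\end{defin}

The energy is well defined in $(-\infty,+\infty]$, since \eqref{norms} gives
\begin{equation}\label{totalK}
\int|K|\,\de\mu\leq\int|\eta_2|\,\de\|\Sigma\|\leq\M(\Sigma)<\infty.
\end{equation}

\section{Existence of minimizers}\label{sec:existence}

\subsection{A duality lemma}
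For a nonnegative quadratic form $p$ on $\bigw_2(\R^6)$ and $\Sigma\in\curv_2(\Omega)$, set
\[
Q_p(\Sigma)\coloneqq\int\frac{p(\eta)}{|\eta_0|}\,\de\|\Sigma\|,
\]
with the conventions $0/0=0$ and $t/0=+\infty$ for $t>0$. We write $Q_i$ when $p(\lambda)=|\lambda_i|^2$, $i=1,2$. The integral extends over all of $G$, so that
\begin{equation}\label{finite}
Q_i(\Sigma)<\infty\quad\Longrightarrow\quad\eta_i=0\ \text{ a.e.\ on }G\setminus G^*.
\end{equation}

\begin{lemma}\label{lsc}
If $\Sigma_j,\Sigma\in\curv_2(\Omega)$ have finite mass and $\Sigma_j\wto\Sigma$, then $Q_p(\Sigma)\leq\liminf_jQ_p(\Sigma_j)$.
\end{lemma}

\begin{proof}
Write $p(\lambda)=|T\lambda|^2$ with $T\colon\bigw_2(\R^6)\to\R^m$ linear. We claim that every element of $\curv_2(\Omega)$ of finite mass satisfies
\begin{equation}\label{dual}
Q_p(\Sigma)=\sup_{u\in C_c^\infty(U;\R^m)}\int\big(2u\cdot T\eta-|u|^2|\eta_0|\big)\,\de\|\Sigma\|.
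\end{equation}
This suffices: as $|\eta_0|=\langle\varphi^*,\eta\rangle$, each integral on the right is the value of $\Sigma$ on the test form $2u\cdot T-|u|^2\varphi^*$, and a supremum of continuous functionals is lower semicontinuous.

The inequality $\geq$ in \eqref{dual} holds pointwise, by completing the square where $\eta_0\neq0$ and by our conventions elsewhere. For the converse, the integral is continuous with respect to $u\in L^2(\|\Sigma\|;\R^m)$, and test functions are dense in this space. We may therefore use the bounded function $u=T\eta/(|\eta_0|+\eps)$, where $\eps>0$. For this choice the integrand is
\[
\frac{p(\eta)}{|\eta_0|+\eps}\bigg(2-\frac{|\eta_0|}{|\eta_0|+\eps}\bigg)\geq\frac{p(\eta)}{|\eta_0|+\eps},
\]
and \eqref{dual} follows by monotone convergence as $\eps\downarrow0$.
\end{proof}

\subsection{The four minimization problems}
Fix a compact set $A\subset\Omega$ and constants $c,a,v>0$. The classes of \cite[Section~4.2]{KLM} are the following, where every current is required to have its support in $A\times\Sph$:
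\begin{align*}
\cX^{(0,1)}_{A,c}&\coloneqq\big\{\Sigma\in\curv_2^{(0,1)}(\Omega):\M(\partial\Sigma)+\M(\Sigma)\leq c\big\},\\
\cX^{*}_{A,c}&\coloneqq\big\{\Sigma\in\curv_2^{*}(\Omega):\M(\partial\Sigma)+\cA(\Sigma)+Q_2(\Sigma)\leq c\big\},\\
\cX^{(0,1)}_{A,c;a,v}&\coloneqq\big\{\Sigma\in\curv_2^{(0,1)}(\Omega):\partial\Sigma=0,\ \M(\Sigma)\leq c,\ \cA(\Sigma)=a,\ \cV(\Sigma)=v\big\},\\
\cX^{*}_{A,c;a,v}&\coloneqq\big\{\Sigma\in\curv_2^{*}(\Omega):\partial\Sigma=0,\ Q_2(\Sigma)\leq c,\ \cA(\Sigma)=a,\ \cV(\Sigma)=v\big\}.
\end{align*}
The first two always contain the zero current.

\begin{theorem}\label{main}
Let $\alpha_H>0$, $H_0\in\R$, and $0\leq\alpha_K\leq4\alpha_H$. If $\cX$ is any of the four classes above and $\cX\neq\varnothing$, then $\cE$ attains its minimum on $\cX$. For the two starred classes, the same is true for every $\alpha_K\in\R$.
\end{theorem}

\begin{proof}
If $\cE\equiv+\infty$ on $\cX$, every element is a minimizer. Otherwise, let $\{\Sigma_j\}\subset\cX$ be a minimizing sequence with $\sup_j\cE(\Sigma_j)<\infty$.

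\smallskip
\emph{Step 1: compactness.} The quantities $\M(\partial\Sigma)$, $\cA(\Sigma)$, and $\int|\eta_2|\,\de\|\Sigma\|$ are bounded on $\cX$. In the unstarred classes, the last two are at most $\M(\Sigma)$. In the starred classes, the Cauchy--Schwarz inequality gives $\int|\eta_2|\,\de\|\Sigma\|\leq\sqrt{\cA(\Sigma)Q_2(\Sigma)}$.

By \eqref{norms}, $|\xi_1|^2\leq2(H-H_0)^2+2H_0^2+2|K|$. Integrating with respect to $\mu$ and using \eqref{totalK}, we find for $\Sigma\in\cX$
\[
Q_1(\Sigma)\leq\frac{2}{\alpha_H}\,\cE(\Sigma)+2H_0^2\,\cA(\Sigma)+2\Big(1+\frac{|\alpha_K|}{\alpha_H}\Big)\int|\eta_2|\,\de\|\Sigma\|.
\]
Moreover, $1\leq|\eta_0|+|\eta_1|+|\eta_2|$ and the Cauchy--Schwarz inequality give
\[
\M(\Sigma)\leq\cA(\Sigma)+\sqrt{\cA(\Sigma)Q_1(\Sigma)}+\int|\eta_2|\,\de\|\Sigma\|.
\]
Thus $Q_1(\Sigma_j)$ and $\M(\Sigma_j)$ are bounded. By Theorem~\ref{FF} and Remark~\ref{rem:closed}, along a subsequence $\Sigma_j\wto\Sigma_\infty\in\curv_2(\Omega)$, with $\spt\Sigma_\infty\subseteq A\times\Sph$.

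\smallskip
\emph{Step 2: the limit belongs to $\cX$.} Lemma~\ref{lsc} gives $Q_1(\Sigma_\infty)<\infty$, so $\Sigma_\infty\in\curv_2^{(0,1)}(\Omega)$ by \eqref{finite}. In the starred classes it also gives $Q_2(\Sigma_\infty)<\infty$, so $\Sigma_\infty\in\curv_2^*(\Omega)$. The inequalities defining $\cX$ pass to the limit by the lower semicontinuity of their terms. The equalities do so because $\partial$, $\cA$, and $\cV$ are weakly continuous.

\smallskip
\emph{Step 3: the limit is a minimizer.} Assume \eqref{closed}, so that $q\geq0$. For $\Sigma\in\cX$ we have $\int H\,\de\mu=\langle\Sigma,\Psi\rangle$, because $\eta_1=0$ off $G^*$. Hence, by \eqref{square},
\[
\cE(\Sigma)=Q_q(\Sigma)+\big\langle\Sigma,\ \alpha_HH_0^2\,\varphi^*-2\alpha_HH_0\,\Psi\big\rangle.
\]
The first term is lower semicontinuous by Lemma~\ref{lsc}, and the second is continuous. Therefore $\cE(\Sigma_\infty)\leq\liminf_j\cE(\Sigma_j)=\inf_\cX\cE$.

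Finally, in the starred classes $\eta_2=0$ off $G^*$, so \eqref{norms} gives $\int K\,\de\mu=\int y\cdot\eta_2\,\de\|\Sigma\|$. This is the value of $\Sigma$ on a fixed smooth form, and so it is continuous. Lower semicontinuity for $\alpha_K=0$ thus implies it for every $\alpha_K\in\R$. Steps~1 and~2 made no assumption on $\alpha_K$, and the last assertion follows.
\end{proof}

Two hypotheses of Theorem~\ref{main} are left implicit in \cite{KLM}. The following remarks, which are not used in the proof, show that neither can be dropped, even under \eqref{open}.

\begin{remark}[$\cX\neq\varnothing$]
For the constrained problems, \cite{KLM} assumes the isoperimetric inequality $36\pi v^2\leq a^3$. We did not need it, and it does not guarantee that competitors exist. Indeed, $3\cV(\Sigma)\leq\cA(\Sigma)\max_{x\in A}|x|$, so both constrained classes are empty if $\max_{x\in A}|x|<3v/a$.
\end{remark}

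\begin{remark}[$A$ closed]
In \cite{KLM} the hypothesis is written $A\Subset\Omega$, and the closedness of $A$ is used in Lemma~4.4 there. To see that it is needed, let $A$ be the open unit ball in $\Omega=\R^3$, and take $c=8\pi$, $\alpha_H=H_0=1$, $\alpha_K=3$. For $\Sigma\in\cX^{(0,1)}_{A,c}$, Lemma~\ref{frame} gives $|\xi|^2=H^2+(1-K)^2$. Hence $\M(\Sigma)\geq\int H\,\de\mu$ and
\[
\cE(\Sigma)+\M(\Sigma)\geq\frac14\int\big((H-2)^2+3(\kappa_1-\kappa_2)^2\big)\,\de\mu\geq0.
\]
The Gauss graph of the sphere $\{|x|=r\}$, $r<1$, with the outer normal has mass $4\pi(1+r^2)$ and energy $4\pi((2-r)^2-3)$. The infimum is therefore $-8\pi$. A minimizer would have $\mu\neq0$, $H=2$ a.e., and $\M(\Sigma)=8\pi$, hence $\partial\Sigma=0$. Testing with $\theta\coloneqq\sum_i(x\times y)_i\,\de x_i$, as in the classical Minkowski formula, and using \eqref{principal}, we would get the contradiction
\[
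0=\langle\Sigma,\de\theta\rangle=\int(H\,x\cdot y-2)\,\de\mu=2\int(x\cdot y-1)\,\de\mu<0.
\]
\end{remark}

\end{document}
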